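\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\G}{\mathcal G^\dagger}
\newcommand{\Gb}{\bar{\mathcal G}}
\newcommand{\V}{\mathcal V}
\newcommand{\X}{\mathcal X}
\newcommand{\Oc}{\mathcal O}
\newcommand{\K}{\mathcal K}
\newcommand{\J}{\mathcal J}
\newcommand{\Cc}{\mathcal C}
\newcommand{\ii}{\mathrm i}
\newcommand{\err}{\mathrm{err}_N}
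\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\title{Sharp Scaling Laws for Kernel Operator Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the rate at which the kernel method of Batlle, Darcy, Hosseini and Owhadi learns
individual nonlinear PDE solution operators. The inputs are Gaussian fields of regularity $r>0$ on
the $d$-dimensional torus, the data are $N$ independent input/output pairs, and accuracy is measured
by the quantiles of the test error. We prove that the best rate $N^{-\rho}$ attainable with a radial
kernel has exponent $\rho=(r-r_*)/d$, where $r_*$ depends only on the equation. It equals $0$ for
log-normal Darcy flow, $-1$ for Burgers' equation, $-2$ for the forced Navier--Stokes equations, and
$-3/2$ for the damped Helmholtz equation in two dimensions. The last value comes from a stochastic
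cancellation and is not predicted by holomorphic dependence on the input. The exponents are
approached by a preconditioned Gaussian kernel, after discarding an arbitrarily small fraction of
the data. The matching lower bounds hold for every radial kernel, under data-dependent tuning,
provided the coefficients grow at most polynomially in $N$. For the first three equations they also
hold for the tangent kernels of fully connected ReLU networks of any depth.
\end{abstract}

\section{Introduction}\label{sec:intro}
Operator learning replaces the repeated solution of a PDE by a surrogate fitted to examples. Its
best known tools are neural networks \cite{deeponet,fno}, but Batlle, Darcy, Hosseini and Owhadi
\cite{bdho} found that regression with an ordinary radial kernel is about as accurate on the usual
benchmarks \cite{dehoop}. Their errors differ widely between equations. With the same number of
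samples they report $0.12\%$ for Navier--Stokes and $1.00\%$ for Helmholtz. The available theory
does not say how fast the error for a given equation decreases as data are added. It provides upper
bounds for large classes of operators, and lower bounds that are attained by artificial members of
those classes.

In this article we compute the rate equation by equation. We prove a general upper bound and a
general lower bound, both stated in terms of a single operator, and show that they agree for four
equations from the benchmark suite of \cite{bdho}.

The rest of this section summarizes the results. Section~\ref{sec:problem} states the problem and
Section~\ref{sec:example} introduces a running example. The methods are defined in
Section~\ref{sec:method} and the main theorem is given in Section~\ref{sec:laws}.
Sections~\ref{sec:contrib} and~\ref{sec:lit} list our contributions and review earlier work.

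\subsection{The operator learning problem}\label{sec:problem}
Let $\T^d=(\R/2\pi\Z)^d$, and let $(e_j)_{j\in\Z^d}$ be a real orthonormal basis of $L^2(\T^d)$ in
which $e_j,e_{-j}$ span the same space as $\cos(j\cdot x),\sin(j\cdot x)$. Write
$\jb j=(1+|j|^2)^{1/2}$. The input distribution is
$\mu=\mathcal N\big(0,A(-\Delta+a^2)^{-r-d/2}\big)$ with $A,a,r>0$. A sample from $\mu$ is
\begin{equation}\label{eq:field}
 u=\sum_j\sigma_j\xi_je_j,\qquad \sigma_j\asymp\jb j^{-r-d/2},\qquad
 \xi_j\ \text{independent }\mathcal N(0,1),
\end{equation}
and it lies in $C^{r'}(\T^d)$ for every $r'<r$. The target $\G$ takes values in a separable Hilbert
space $\V$, which is $L^2$ in all examples.

\begin{problem}\label{pb}
Let $u,u_1,\dots,u_N$ be independent samples from $\mu$. A method builds $\Gb$ from the data
$\{u_i,\G(u_i)\}_{i=1}^N$ and incurs the test error $\err=\|\G(u)-\Gb(u)\|_\V$. For a given $\G$,
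find the supremum of the exponents $\rho$ for which a kernel method has $\err\le N^{-\rho}$ with
probability close to one.
\end{problem}

We write ``w.h.p.'' for ``with probability tending to one''.

\subsection{Running example}\label{sec:example}
Fix $z\in\C\setminus\R$ and a smooth $f\ne0$, and let $\G:u\mapsto v$ solve the damped Helmholtz
equation
\begin{equation}\label{eq:helm}
 -\Delta v+(z+u)v=f\quad\text{on }\T^d,\qquad d\in\{1,2\}.
\end{equation}
We describe heuristically what decides Problem~\ref{pb} here. There are about $K^d$ input modes of
frequency $K$, and together they have size $K^{-r}$. The solution is a holomorphic function of $u$
in a norm of order $-1$, which suggests $\rho=(r+1)/d$. Its linearization gains two derivatives,
which suggests $\rho=(r+2)/d$.

Neither guess is right. The quadratic term of $\G$ contains the sums
$\sum_{|j|\approx K}|j|^{-2}\hat u(j)\hat u(q-j)$ with $q\neq0$ of order one. Their terms have
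random phases, so they have size $K^{-2r-2-d/2}$. A radial kernel cannot tell which pairs of modes
interact, and needs about $K^{2d}$ samples to learn such a sum. This leads to $\rho=(r+1+d/4)/d$,
which we will prove to be exact.

\subsection{The kernel method}\label{sec:method}
Following \cite{bdho}, we encode the input by preconditioned linear measurements. We use the
principal components of $\mu$ and a Sobolev preconditioner,
\begin{equation}\label{eq:enc}
 \phi(u)=\big(\lambda_j\jb{u,e_j}\big)_{|j|<K_{\max}},\qquad
 \lambda_j=(1+\ell^2|j|^2)^{-\tau/2},\qquad K_{\max}\le\infty .
\end{equation}
The choice $\tau=0$ means no preconditioning. A \emph{radial kernel} is
$S(U,U')=\kappa(|U-U'|^2)$, where $\kappa(s)=\int e^{-ts}\pi(dt)$ for a probability measure $\pi$ on
$[0,\infty)$. By Schoenberg's theorem these are all the normalized continuous radial kernels that
are positive definite in every dimension. They include the Gaussian, Mat\'ern and rational quadratic
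families. With $\mathbf U=(\phi(u_i))_i$, $\mathbf V=(\G(u_i))_i$ and a nugget $\gamma>0$, the
predictor of \cite{bdho} is
\begin{equation}\label{eq:krr}
 \Gb(u)=S(\phi(u),\mathbf U)\big(S(\mathbf U,\mathbf U)+\gamma I\big)^{-1}\mathbf V .
\end{equation}
We do not discretize the outputs. We say that \eqref{eq:krr} is \emph{trained on $\K$} if only the
pairs with $u_i\in\K$ are used. The set $\K$ plays the role of the ball to which the inputs are
confined in the convergence theorem of \cite{bdho}. Our lower bound concerns a larger family.

\begin{definition}\label{def:radial}
A \emph{radial method} is a sequence of predictors
\begin{equation}\label{eq:radial}
 \Gb(u)=\sum_{i=1}^N\kappa\big(|\phi(u)-\phi(u_i)|^2\big)\,c_i ,\qquad c_i\in\V .
\end{equation}
The cut-off $K_{\max}$ depends only on $N$. The kernel $\kappa$, the parameters $\ell\in(0,1]$ and
$\tau\in[\tau_-,\tau_+]$, and the $c_i$ are arbitrary measurable functions of the training data.
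Here $\tau_->-r$ and $\tau_+$ are fixed, and we require $\sum_i\|c_i\|\le N^B$ w.h.p.\ for some
fixed $B$.
\end{definition}

The restriction $\tau>-r$ says that the inputs have finite preconditioned norm. All our examples
satisfy $\|\G(u)\|\le Ce^{C\|u\|_\infty}$. Hence \eqref{eq:krr} is a radial method whenever $\gamma$
is bounded below by a power of $N$. This remains true if hyperparameters are tuned by
cross-validation or marginal likelihood, if data are discarded, or if the outputs are projected.

\subsection{Scaling laws}\label{sec:laws}
The operators in Table~\ref{tab} are defined in Section~\ref{sec:tests}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c||c|c|}
\hline
Equation & Input & $d$ & $r_*$ & $(d,r)$ in \cite{bdho} & $\rho$\\ \hline
Darcy & log-permeability & any & $0$ & $(2,1)$ & $1/2$\\
Burgers & initial condition & $1$ & $-1$ & $(1,3/2)$ & $5/2$\\
Navier--Stokes & forcing & $2$ & $-2$ & $(2,3)$ & $5/2$\\
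Helmholtz & potential & $1,2$ & $-1-d/4$ & $(2,1)$ & $5/4$\\ \hline
\end{tabular}
\caption{The index $r_*$, and the exponent $\rho=(r-r_*)/d$ for the Gaussian fields used in
\cite{bdho}. The Darcy and Helmholtz benchmarks there differ from our equations. They pass the
field through a pointwise nonlinearity, and the Helmholtz problem is undamped and not periodic.}
\label{tab}
\end{table}

\begin{theorem}[Condensed version of Theorems~\ref{thm:upper}, \ref{thm:lower} and \ref{thm:sym}]
\label{thm:main}
Let $\G$ be one of the operators in Table~\ref{tab}, let $r>0$, and put $\rho=(r-r_*)/d$. For every
$\varepsilon>0$ the following statements hold.
\begin{enumerate}
\item[(a)] There is a radial method with $\limsup_N\Pp(\err>N^{-\rho+\varepsilon})\le\varepsilon$.
It is \eqref{eq:krr} with a Gaussian kernel and at most $N$ input modes, trained on a set of
$\mu$-measure at least $1-\varepsilon$.
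\item[(b)] Every radial method has $\err\ge N^{-\rho-\varepsilon}$ w.h.p.
\item[(c)] For the Darcy, Burgers and Navier--Stokes operators, (b) also holds for the symmetric
kernel methods of Definition~\ref{def:sym}. These include regression with the neural tangent kernel
of a fully connected, bias-free ReLU network of any depth.
\end{enumerate}
\end{theorem}

Thus $\rho$ is the optimal exponent for the median of the test error, and for every other quantile.

\subsection{Summary of contributions}\label{sec:contrib}
\begin{enumerate}
\item \textbf{Exact exponents for individual operators.} Theorem~\ref{thm:main} solves
Problem~\ref{pb} for four equations and every input regularity. We know of no published matching
bounds for the method of \cite{bdho} on a fixed nonlinear operator.
\item \textbf{A lower bound from one derivative.} Theorem~\ref{thm:lower} turns the values of a
derivative $D^k\G(0)$ on plane waves into a lower bound at typical test inputs. It applies even when
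the outputs lie exponentially close to low-dimensional spaces, as they do for Burgers' equation.
\item \textbf{An upper bound that uses stochastic cancellations.} Theorem~\ref{thm:upper} treats
holomorphic functions of polynomials of the input. Probabilistic estimates on these polynomials,
of the kind used for singular stochastic PDEs, then become learning rates.
\item \textbf{The role of depth.} It is asked in \cite{bdho} how much depth contributes in operator
learning. For three of the equations and fully connected networks in the kernel regime, no depth
improves on the exponent of the Gaussian kernel.
\end{enumerate}

\subsection{Review of relevant literature}\label{sec:lit}
\paragraph{Kernel methods for operators.}
The error bound of \cite{bdho} involves the fill distance of the encoded inputs, so its rate
deteriorates with the resolution. Kempf \cite{kempf} refines this analysis and balances the sample
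size against the resolutions. Shi, Yang and Zhou \cite{shi} obtain resolution-independent bounds
under regularity assumptions stated through a limiting kernel. Alberti et al.\ \cite{alberti} embed
analytic operators into reproducing kernel Hilbert spaces (RKHS) and deduce finite-sample upper
bounds. For linear operators, sharp rates are available in \cite{linear}.

\paragraph{Holomorphic operators and minimax theory.}
Finite smoothness permits only logarithmic rates \cite{klm}. Holomorphy gives algebraic rates for
polynomials \cite{cd,bcdm} and for neural networks \cite{adm,rwz}, and minimax bounds over
holomorphic classes are proved in \cite{adm,hwz}. The survey \cite{bfn} names operators arising
from specific PDEs among the cases still to be understood. A minimax lower bound says nothing about
one given operator, so we bound families of methods instead. The closest earlier results to
Theorem~\ref{thm:upper} are the Hermite approximation rates for log-normal Darcy flow in \cite{bcdm}
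and the theorem of Li and Zhang \cite{lz} that holomorphic maps preserve the exponent of Kolmogorov
widths. When $\Xi(u)=u$ in Condition~\ref{cond:up}, our exponent is the one those results suggest.

\paragraph{Kernel regression in high dimension.}
On isotropic data in $\R^n$, a rotation-invariant kernel needs about $n^k$ samples to learn
polynomials of degree $k$ \cite{gmmm,dwy}. Anisotropic power-law data are studied in \cite{wl}.
Our lower bounds use this mechanism on narrow frequency bands of a fixed infinite-dimensional
distribution. The averaging over symmetries in Theorem~\ref{thm:sym} is a form of the familiar
dimension-counting argument for linear methods.

\paragraph{PDEs with rough random data.}
Writing a solution as a regular function of finitely many polynomials of the noise is the basic idea
of regularity structures and paracontrolled calculus \cite{hairer,gip}. For \eqref{eq:helm} we use
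the exponential transform of Hairer and Labb\'e \cite{hl}, iterated as in \cite{guz}. The count in
Section~\ref{sec:example} is a probabilistic scaling computation in the sense of Deng, Nahmod and
Yue \cite{dny}. Our inputs are continuous and our equations are classically well posed. These tools
enter only through the learning rate.

\subsection{Outline of the article}
Section~\ref{sec:upper} proves the upper bound and Section~\ref{sec:lower} the lower bounds.
Section~\ref{sec:tests} verifies their hypotheses for the four equations and completes the proof of
Theorem~\ref{thm:main}. Section~\ref{sec:concl} lists limitations and open problems. The standard
results we use are stated in the appendix as (A1)--(A5).

\section{Convergence and error analysis}\label{sec:upper}
The \emph{level} $l(j)$ of a frequency is the least integer $l\ge1$ with $|j|<2^l$. The level of a
monomial $\prod_j\xi_j^{\beta_j}$ is $\sum_j\beta_jl(j)$. We write $u^{(l)}$ for the part of $u$
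with frequencies of level $l$.

\begin{condition}[Expansion of order $s>0$]\label{cond:up}
There are a complex Banach space $\X$, a holomorphic map $F$ from an open set $\Oc\subset\X$ to
$\V$, and $\X$-valued polynomials $\Xi_0,\Xi_1,\dots$ in the $\xi_j$ with the following properties.
\begin{enumerate}
\item[(i)] $\Xi_n$ is a combination of monomials of level at most $n$, and the norms of its
coefficients sum to at most $C^{n+1}$.
\item[(ii)] Almost surely $\sup_n2^{sn}\|\Xi_n\|<\infty$, the sum $\Xi=\sum_n\Xi_n$ lies in $\Oc$,
and $\G(u)=F(\Xi(u))$.
\end{enumerate}
\end{condition}

Call a measurable set $\K$ of inputs \emph{regular} if there is an $R$ such that every $u\in\K$
satisfies
\begin{equation}\label{eq:regular}
 \sum_l2^{rl}\|u^{(l)}\|_{L^2}^2\le R,\qquad \sup_n2^{sn}\|\Xi_n(u)\|\le R,\qquad \G(u)=F(\Xi(u)),
\end{equation}
and $F$ is defined and bounded by $R$ on the ball of radius $1/R$ about $\Xi(u)$. Under
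Condition~\ref{cond:up} there are regular sets of measure arbitrarily close to one.

We first approximate $\G$ in the RKHS of a Gaussian kernel. The essential point is that the constant
$C_0$ below does not depend on $\tau$.

\begin{proposition}\label{prop:approx}
Suppose Condition~\ref{cond:up} holds, $\K$ is regular, and $0<s'<s$. There are $L$ and $C_0$ with
the following property. Let $\tau\ge1$, let $m\ge L$ be an integer, and take $\ell^2=4^{-L}/\tau$
and $K_{\max}=2^m$ in \eqref{eq:enc}. Then the $\V$-valued RKHS of $S(U,U')=e^{-m|U-U'|^2}$ contains
a function $g$ with
\[
 \sup_{u\in\K}\|\G(u)-g(\phi(u))\|\le C_02^{-s'm},\qquad \|g\|_S\le2^{(\tau+C_0)m}.
\]
\end{proposition}

\begin{proof}
Constants in this proof are independent of $\tau$ and $m$. Put $\varrho=2^{s'}$ and choose $L\ge1$
with $\sum_{n>L}\varrho^nR2^{-sn}\le1/(8R)$. For a polynomial $P$ in the variables
$U_j=\lambda_j\sigma_j\xi_j$, let $|P|_1$ be the sum of the norms of its coefficients. This quantity
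is submultiplicative. We have $2^{-\tau l(j)}\le\lambda_j\le1$ for all $j$, and
$\lambda_j\ge e^{-1/2}$ if $l(j)\le L$. Also $\sigma_j^{-1}\le C^{l(j)}$. With
$\Xi_{\le L}=\sum_{n\le L}\Xi_n$, it follows that
\begin{equation}\label{eq:coef}
 |\Xi_{\le L}|_1\le C,\qquad |\Xi_n|_1\le C^n2^{\tau n}\quad(n>L).
\end{equation}

\emph{Step 1: local polynomials.} Let $\xi'$ be the finite vector of the $\xi_j$ with $l(j)\le L$.
For $u\in\K$ it lies in a fixed cube, and $\Xi_{\le L}$ is a polynomial in $\xi'$. Partition the
cube into equal subcubes $Q_\alpha$, and let $Q_\alpha^*$ be the union of $Q_\alpha$ with its
neighbours. Take the subcubes so small that $\Xi_{\le L}$ varies by at most $1/(8R\varrho)$ on each
$Q_\alpha^*$.

If no $u\in\K$ has $\xi'\in Q_\alpha^*$, put $P_\alpha=0$. Otherwise let $\Xi^\alpha$ be the value
of $\Xi_{\le L}$ at one such input. Then $F$ is bounded by $R$ on the ball of radius $7/(8R)$ about
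$\Xi^\alpha$. Put $H_1=\Xi_{\le L}-\Xi^\alpha$, $H_n=0$ for $2\le n\le L$, and $H_n=\Xi_n$ for
$n>L$. Expand in powers of a complex variable $\zeta$:
\begin{equation}\label{eq:zeta}
 F\Big(\Xi^\alpha+\sum_{n\ge1}\zeta^nH_n\Big)=\sum_{i\ge0}\zeta^iF_i,\qquad
 F_i=\sum_{k\ge0}\ \sum_{n_1+\dots+n_k=i}\frac{D^kF(\Xi^\alpha)}{k!}[H_{n_1},\dots,H_{n_k}].
\end{equation}
Let $P_\alpha=\sum_{i\le m}F_i$. This polynomial has degree at most $Lm$ and involves only variables
of level at most $m$. The sum defining $F_i$ has at most $2^i$ terms, so (A1), \eqref{eq:regular}
and \eqref{eq:coef} give
\[
 |P_\alpha|_1\le C^m2^{\tau m},\qquad \sup_\K\|P_\alpha\|\le C^m .
\]
If $u\in\K$ and $\xi'\in Q_\alpha^*$, then $\sum_n\varrho^n\|H_n\|\le1/(4R)$. The left side of
\eqref{eq:zeta} is then holomorphic and bounded by $R$ for $|\zeta|<\varrho$, and equals $\G(u)$ at
$\zeta=1$. Cauchy's estimate gives $\|F_i\|\le R\varrho^{-i}$, and so
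$\|\G(u)-P_\alpha\|\le C\varrho^{-m}$.

\emph{Step 2: gluing.} Let $\chi_\alpha(\xi')$ be the tensor-product Bernstein polynomial of the
indicator of $Q_\alpha$, of degree $M$ in each variable. On the cube, $\chi_\alpha\ge0$ and
$\sum_\alpha\chi_\alpha=1$. By Hoeffding's inequality $\chi_\alpha\le2e^{-cM}$ outside
$Q_\alpha^*$. Moreover $|\chi_\alpha|_1\le C^M$. Take $M$ to be a large multiple of $m$. Then
$P=\sum_\alpha\chi_\alpha P_\alpha$ satisfies
\[
 \sup_\K\|\G-P\|\le C\varrho^{-m},\qquad \deg P\le Cm,\qquad |P|_1\le C^m2^{\tau m}.
\]

\emph{Step 3: the Gaussian factor.} Let $U^{(l)}$ collect the coordinates of level $l$, and write
\[
 \exp\Big(m\sum_{l\le m}\zeta^l|U^{(l)}|^2\Big)=\sum_{i\ge0}\zeta^iE_i(U).
\]
The polynomial $E_i$ has degree at most $2i$. There are at most $C_1^l$ coordinates of level $l$.
Setting all $U_j=1$ and $\zeta=1/(2C_1)$ therefore shows that $|E_i|_1\le e^m(2C_1)^i$. For
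$u\in\K$, setting $\zeta=2^r$ shows that $0\le E_i\le e^{mR}2^{-ri}$. Let $E=\sum_{i\le M'}E_i$ with
$M'$ a large multiple of $m$. Then $|e^{-m|U|^2}E-1|\le\varrho^{-m}$ on $\K$, while $\deg E\le Cm$
and $|E|_1\le C^m$.

The function $g=e^{-m|U|^2}EP$ has the required accuracy. By (A2) and
$\beta!\le|\beta|^{|\beta|}$,
\[
 \|g\|_S\le|EP|_1\max_{k\le Cm}\Big(\frac k{2m}\Big)^{k/2}\le C^m2^{\tau m}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose Condition~\ref{cond:up} holds, $\K$ is regular, and $0<\rho<s/d$. There are fixed $\ell$ and
$\tau$, integers $m\asymp\log N$, and nuggets bounded below by a power of $N$, such that
\eqref{eq:krr}, with the kernel $e^{-m|U-U'|^2}$ and trained on $\K$, satisfies
\[
 \Pp\big(u\in\K,\ \err>N^{-\rho}\big)\longrightarrow0 .
\]
The encoder uses $o(N)$ modes.
\end{theorem}

\begin{proof}
Choose $s'<s$ and $\varepsilon>0$ with $(1-\varepsilon)s'/d>\rho$. Take $L,C_0$ from
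Proposition~\ref{prop:approx}, and then $\tau>d$ so large that
$(1-\varepsilon)(1+(C_0+s')/\tau)<1$. Put
\[
 m=\Big\lfloor\frac{(1-\varepsilon)\log_2N}{d}\Big\rfloor,\qquad
 \gamma=(N+1)\,4^{-(\tau+C_0+s')m},\qquad \theta=\frac d{2\tau},
\]
and take $\ell$, $K_{\max}$ and $g$ as in the proposition.

Write $u_0=u$, and let $\mathcal I$ be the set of $i\in\{0,\dots,N\}$ with $u_i\in\K$. Let $\Gamma$
be the kernel matrix of these points and $H=\Gamma(\Gamma+\gamma I)^{-1}$. Let $r_i$, for
$i\in\mathcal I$, be the residuals of ridge regression on all the points of $\mathcal I$. If
$0\in\mathcal I$, the leave-one-out identity gives $\err=\|r_0\|/(1-H_{00})$.

Ridge regression minimizes the sum of the squared residuals plus $\gamma\|\cdot\|_S^2$. Comparing
with $g$ gives $\sum_{i\in\mathcal I}\|r_i\|^2\le(C_0^2+1)(N+1)4^{-s'm}$. By exchangeability,
\begin{equation}\label{eq:res}
 \E\big[\mathbf 1_{0\in\mathcal I}\|r_0\|^2\big]\le C4^{-s'm}=o(N^{-2\rho}).
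\end{equation}

It remains to bound $H_{00}$. Let $\Sigma=\E[S(\cdot,\phi(u))\otimes S(\cdot,\phi(u))]$. We use
$x/(x+\gamma)\le(x/\gamma)^\theta$, and the fact that $A\mapsto\Tr A^\theta$ is monotone and concave
on positive operators. These give $\E\Tr H\le((N+1)/\gamma)^\theta\Tr\Sigma^\theta$. By (A2),
\[
 \Tr\Sigma^\theta\le\prod_j(1-q_j^\theta)^{-1},\qquad
 \frac{q_j}{(1-q_j)^2}=z_j:=2m\lambda_j^2\sigma_j^2 .
\]
We have $-\log(1-q_j^\theta)\le C_\theta z_j^\theta$. For small $z_j$ this follows from
$q_j\le z_j$, and for large $z_j$ from $1-q_j\asymp z_j^{-1/2}$. Our choice of $\theta$ makes
$\sum_j(\lambda_j\sigma_j)^{2\theta}$ finite, so $\Tr\Sigma^\theta\le e^{Cm^\theta}=N^{o(1)}$. By
exchangeability again,
\[
 \Pp\big(0\in\mathcal I,\ H_{00}>\tfrac12\big)\le\frac{2\,\E\Tr H}{N+1}
 \le2^{dm(1+(C_0+s')/\tau)}N^{-1+o(1)}\longrightarrow0 .
\]
Together with \eqref{eq:res} and Markov's inequality, this proves the theorem.
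\end{proof}

\section{Lower bounds}\label{sec:lower}
The hypothesis of this section says that many $k$-tuples of high frequencies interact as strongly as
holomorphy allows.

\begin{condition}[Interactions of type $(k,b,p)$, with $k\ge1$ and $p>0$]\label{cond:low}\leavevmode
\begin{enumerate}
\item[(i)] $C(\T^d;\C)$ is continuously and densely embedded in a complex Banach space $\X$, and
$\|e^{\ii j\cdot x}\|_\X\le C\jb j^{-b}$. The operator $\G$ extends holomorphically to a connected
open set $\Oc\subset\X$ that contains all real continuous functions.
\item[(ii)] For every $\delta>0$ there is a $c>0$ such that the following holds for all large $K$.
There are pairwise disjoint sets $\Lambda_1,\dots,\Lambda_k\subset\{j:K\le|j|\le K/c\}$ with
$\Lambda_l=-\Lambda_l$, $|\Lambda_l|\ge cK^d$, and $|j|\le(1+\delta)|j'|$ for $j,j'\in\Lambda_l$.
There is a set $\J\subset\Lambda:=\Lambda_1\times\dots\times\Lambda_k$ with $|\J|\ge cK^p$ and
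\[
 \big\|D^k\G(0)[e^{\ii j_1\cdot x},\dots,e^{\ii j_k\cdot x}]\big\|\ge cK^{-kb}
 \qquad\text{for all }(j_1,\dots,j_k)\in\J .
\]
\end{enumerate}
\end{condition}

Fix $\delta$. Split the test input as $u=u^\circ+y$, where $y$ contains the frequencies in
$\bigcup_l\Lambda_l$. The two parts are independent, and by (A3)
\begin{equation}\label{eq:ysmall}
 \E\|y\|_{L^2}^q\le C_qK^{-rq},\qquad \E\|y\|_\infty^q\le C_qK^{-rq/2}\qquad(q\ge1).
\end{equation}
Let $\E_y$ denote expectation over $y$ alone. To a square-integrable function $h(y)$ we associate
the tensor
\[
 \Cc h=\big(\E_y[h\,\xi_{j_1}\cdots\xi_{j_k}]\big)_{J=(j_1,\dots,j_k)\in\Lambda}.
\]
Tensors carry the $\ell^2$ norm, so $\|\Cc h\|^2\le\E_y\|h\|^2$ by Bessel's inequality. Put
\[
 \Delta_K=K^{-k(r+b+d/2)+p/2}.
\]
We will show that the operator has a tensor of size $\Delta_K$, and that the kernel method cannot
reproduce it.

\subsection{The tensor of the operator}
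\begin{proposition}\label{prop:tensor}
Suppose Condition~\ref{cond:low} holds, and fix $Q\ge k$ and $\varepsilon>0$. Let $P(y)$ be the
Taylor polynomial of degree $Q$ of $y\mapsto\G(u^\circ+y)$ at $0$. Then w.h.p.\ as $K\to\infty$,
\[
 \|\G(u)-P(y)\|\le K^{-rQ/4},\qquad \|\Cc P\|\ge K^{-\varepsilon}\Delta_K,\qquad
 \max_J\|(\Cc P)_J\|\le K^{\varepsilon-p/2}\Delta_K .
\]
\end{proposition}

\begin{proof}
The operator is locally bounded on $\Oc$, and $u^\circ\to u$ in probability. So w.h.p.\ $\G$ is
holomorphic and bounded by $\log K$ on the ball of radius $1/\log K$ about $u^\circ$. We work on this
event. The first claim follows from (A1) and \eqref{eq:ysmall}. Gaussian integration by parts gives
\[
 (\Cc P)_J=\sigma_{j_1}\cdots\sigma_{j_k}\,M[e_{j_1},\dots,e_{j_k}],\qquad M=\E_yD^kP(y).
\]
By (A1) and \eqref{eq:ysmall}, as $k$-linear maps on $\X$,
\[
 \|D^k\G(u^\circ)\|\le(\log K)^C,\qquad \|M-D^k\G(u^\circ)\|\le(\log K)^CK^{-r/2}.
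\]
This proves the third claim.

For $J\in\J$ choose a linear functional $\psi_J$ on $\V$ of norm one that norms
$D^k\G(0)[e^{\ii j_1\cdot x},\dots,e^{\ii j_k\cdot x}]$, and define
\[
 \varphi_K(w)=\frac{K^{kb}}{|\J|}\sum_{J\in\J}
 \psi_J\big(D^k\G(w)[e^{\ii j_1\cdot x},\dots,e^{\ii j_k\cdot x}]\big),\qquad w\in\Oc .
\]
Since $\Lambda_l=-\Lambda_l$ and $\sigma_j=\sigma_{-j}$, passing from the $e_j$ to normalized complex
exponentials preserves $\|\Cc P\|$. We keep only the entries in $\J$ and apply Cauchy--Schwarz:
\[
 \|\Cc P\|\ge c'\Delta_K\big(|\varphi_K(u^\circ)|-K^{-r/4}\big).
\]
It therefore suffices to show that $|\varphi_K(u^\circ)|\ge1/\log K$ w.h.p.

The functions $\varphi_K$ are holomorphic and locally bounded on $\Oc$, uniformly in $K$. Hence they
are locally equi-Lipschitz. The space $\X$ is separable, so every sequence $K\to\infty$ has a
subsequence along which $\varphi_K$ converges pointwise to a holomorphic function $\varphi$. Along
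it, $\varphi_K(u^\circ)\to\varphi(u)$ in probability. By construction $\varphi(0)\ge c$. We finish by
showing that $\varphi(u)\ne0$ almost surely.

Let $w$ be a real continuous function. There is a real trigonometric polynomial $h\neq0$ with
$\varphi(w+h)\ne0$. Otherwise the identity theorem and density would make $\varphi$ vanish near $w$,
and so on all of $\Oc$. For every real $w'$ near $w$, the analytic function
$t\mapsto\varphi(w'+th)$ is then nonzero and has countably many real zeros. The conditional laws of
$\mu$ on lines parallel to $h$ are nondegenerate Gaussians. So the zeros of $\varphi$ near $w$ form
a $\mu$-null set. Countably many such neighbourhoods cover $C(\T^d;\R)$.
\end{proof}

\subsection{Radial kernels}
\begin{theorem}\label{thm:lower}
Suppose Condition~\ref{cond:low} holds and
\[
 \rho>\frac{r+b}{d}+\frac{kd-p}{2kd}.
\]
Then every radial method has $\err\ge N^{-\rho}$ w.h.p.
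\end{theorem}

\begin{proof}
Choose $\delta'>0$ with $(1-\delta')^{-k}\le1.01$. Choose $\delta$ so that, for all admissible $\ell$
and $\tau$, the ratios of the numbers $w_j=\lambda_j^2\sigma_j^2$ within each $\Lambda_l$ lie in
$[1-\delta',1+\delta']$. Fix a small $\varepsilon>0$. Take $K$ to be $N^{(1+\varepsilon)/(kd)}$ or
$2/c$ times this number, so that $K_{\max}\notin[K,K/c]$. Then
$|\Lambda|\ge c^kN^{1+\varepsilon}$, and $\phi$ sees either all the frequencies of $y$ or none of
them. In the second case $\Gb$ does not depend on $y$, and Steps 1 and 2 are trivial. We regard
$\Gb(u^\circ+y)$ as a function of $y$. Let $P$ be as in Proposition~\ref{prop:tensor}, with $Q$ to be
fixed in Step~3.

\emph{Step 1: $\|\Cc P-\Cc\Gb\|\ge\frac12\|\Cc P\|$ w.h.p.} Split $u_i=u_i^\circ+y_i$, let $\xi_{ij}$
be the coordinates of $u_i$, and put $s_i=|\phi(u^\circ-u_i^\circ)|^2$. The $i$-th basis function in
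\eqref{eq:radial} is
\[
 h_i(y)=\int e^{-ts_i}\prod_{j\in\bigcup_l\Lambda_l}e^{-tw_j(\xi_j-\xi_{ij})^2}\,\pi(dt).
\]
Tilting $\mathcal N(0,1)$ by the $j$-th factor moves its mean to $a_j(t)\xi_{ij}$, where
$a_j(t)=2tw_j/(1+2tw_j)$. So there is a finite nonnegative measure $\pi_i$ with
\[
 (\Cc h_i)_J=\xi_{ij_1}\cdots\xi_{ij_k}\int a_{j_1}(t)\cdots a_{j_k}(t)\,\pi_i(dt).
\]
Fix a reference frequency $j^0\in\Lambda_l$, and write $w_j=(1+\eta_j)w_{j^0}$ for $j\in\Lambda_l$.
With $a=a_{j^0}(t)\in[0,1)$,
\[
 a_j(t)=a\,\frac{1+\eta_j}{1+a\eta_j}=a\Big(1+\sum_{n\ge1}(1-a)(-a)^{n-1}\eta_j^n\Big).
\]
Let $v_i\in\R^\Lambda$ be the tensor product over $l$ of the normalized vectors
$(\xi_{ij})_{j\in\Lambda_l}$. For $n\in\Z_{\ge0}^k$, let $H_n$ be the diagonal matrix with entries
$\prod_l\eta_{j_l}^{n_l}$. Since $\pi_i\ge0$, the tensor $\Cc h_i$ is a multiple of
\[
 \tilde v_i=v_i+\sum_{n\ne0}\alpha_{i,n}H_nv_i,\qquad |\alpha_{i,n}|\le1 .
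\]
Let $V$ and $\tilde V$ be the matrices with columns $v_i$ and $\tilde v_i$. Whatever the
hyperparameters are,
\begin{equation}\label{eq:pert}
 \|\tilde V-V\|\le\sum_{n\ne0}\|H_n\|\,\|V\|\le\big((1-\delta')^{-k}-1\big)\|V\|\le0.01\,\|V\| .
\end{equation}

The $v_i$ are independent unit vectors with $\E v_iv_i^T=I/|\Lambda|$. The inner product of two of
them is a product of $k$ independent coordinates of uniform points on spheres. Hence
$\E\jb{v_1,v_2}^{2q}\le C_q|\Lambda|^{-q}$, and for large $q$
\[
 \E\max_i\sum_{i'\ne i}\jb{v_i,v_{i'}}^2\le C_qN^{1+1/q}/|\Lambda|\le CN^{-\varepsilon/2}.
\]
By (A4), $\|V^TV-I\|\to0$ in probability. The tensor $\Cc P$ depends only on $u^\circ$, so
\[
 \E\big[\|V^T\Cc P\|^2\mid u^\circ\big]=\frac N{|\Lambda|}\|\Cc P\|^2 .
\]
With \eqref{eq:pert}, it follows that w.h.p.\ the least singular value of $\tilde V$ exceeds $0.9$
and $\|\tilde V^T\Cc P\|\le0.1\|\Cc P\|$. The projection of $\Cc P$ onto
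$\operatorname{range}(\tilde V)\otimes\V$ then has norm at most $\frac19\|\Cc P\|$. This space
contains $\Cc\Gb$, which proves the claim.

\emph{Step 2: $\Gb$ is close to a polynomial in $y$.} Put $z_i=|\phi(y-y_i)|^2$, so that
$h_i=\kappa(s_i+z_i)$. Since $|\kappa^{(Q)}(s)|\le Q!\,s^{-Q}$, the function $h_i$ is within
$(z_i/s_i)^Q$ of a polynomial in $z_i$ of degree less than $Q$.

Let $r_1=r+\min(\tau_-,0)>0$, and let $\Pi_0$ project onto the $n_0$ lowest modes, with $n_0$ fixed.
The weights $\lambda_j$ on the frequencies of $y$ are at most $CK^{r-r_1}$ times those on the lowest
modes. Hence
\[
 \frac{z_i}{s_i}\le CK^{2(r-r_1)}\frac{\|y-y_i\|_{L^2}^2}{\|\Pi_0(u^\circ-u_i)\|_{L^2}^2}.
\]
The probability that $\|\Pi_0(u^\circ-u_i)\|_{L^2}\le K^{-r_1/4}$ for some $i$ is at most
$CNK^{-r_1n_0/4}$, which tends to zero if $n_0$ is large. By \eqref{eq:ysmall},
$\max_i\|y_i\|_{L^2}\le K^{-r+r_1/4}$ w.h.p. So w.h.p.\ there is a polynomial $\bar P(y)$ of degree
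at most $2Q$, determined by $u^\circ$ and the training data, with
\[
 \big(\E_y\|\Gb-\bar P\|^2\big)^{1/2}\le C_QN^BK^{-r_1Q}.
\]

\emph{Step 3: anti-concentration.} Fix $Q$ so large that $N^BK^{-r_1Q}$ and $K^{-rQ/4}$ are
$o(K^{-3\varepsilon}\Delta_K)$. By Bessel's inequality, the first two steps and
Proposition~\ref{prop:tensor}, w.h.p.
\[
 \big(\E_y\|P-\bar P\|^2\big)^{1/2}\ge\tfrac14K^{-\varepsilon}\Delta_K .
\]
Condition on $u^\circ$ and the training data. Then $\|P-\bar P\|^2$ is a polynomial of degree at most
$4Q$ in Gaussian variables. The Carbery--Wright inequality in (A3) gives
$\|P(y)-\bar P(y)\|\ge K^{-2\varepsilon}\Delta_K$ w.h.p. Both $\|\G(u)-P(y)\|$ and
$\|\Gb(u)-\bar P(y)\|$ are at most $K^{-3\varepsilon}\Delta_K$ w.h.p. Therefore
$\err\ge K^{-3\varepsilon}\Delta_K$ w.h.p., and this exceeds $N^{-\rho}$ if $\varepsilon$ is small.
\end{proof}

\subsection{Symmetric kernels and the effect of depth}
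If the interacting tuples are numerous, radial symmetry can be replaced by a much weaker one.

\begin{definition}\label{def:sym}
A \emph{symmetric kernel method} is a sequence of predictors $\Gb(u)=\sum_iS_N(u,u_i)c_i$. The $S_N$
are deterministic real kernels, the $c_i$ depend on the training data, and for some $B$ the following
hold.
\begin{enumerate}
\item[(i)] $S_N$ is unchanged if the sign of any one coordinate $\xi_j$ is flipped in both arguments.
\item[(ii)] For each $\varepsilon>0$, w.h.p., $\sum_i\|c_i\|\le N^B$ and every $S_N(\cdot,u_i)$
extends holomorphically, with bound $N^B$, to the ball of radius $N^{-\varepsilon}$ about $u$ in
$C(\T^d;\C)$.
\end{enumerate}
\end{definition}

For example, let $U=\phi(u)$ with fixed $\ell$, fixed $\tau\ge0$ and $K_{\max}\to\infty$. Consider
the kernel $|U||U'|\,h\big(\jb{U,U'}/(|U||U'|)\big)$, where $h$ is a power series with nonnegative,
summable coefficients. The tangent kernel of a fully connected, bias-free ReLU network of any depth
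has this form \cite{bb}. Property (i) is clear. The function $h$ is holomorphic and bounded on the
unit disc. The small-ball estimate of Step~2 above shows that, for each $\varepsilon>0$, w.h.p.\ all
the norms lie in $[N^{-\varepsilon},N^\varepsilon]$ and all the cosines have modulus at most
$1-N^{-\varepsilon}$. This gives the holomorphic extension in (ii).

\begin{theorem}\label{thm:sym}
Suppose Condition~\ref{cond:low} holds and $\rho>k(r+b+d/2)/p-1/2$. Then every symmetric kernel
method has $\err\ge N^{-\rho}$ w.h.p.
\end{theorem}

\begin{proof}
Take $\delta=1$, fix a small $\varepsilon>0$, and define $K$ by $K^{p-5\varepsilon}=N$. Let $h_i(y)$
be the Taylor polynomial of degree $Q$ of $y\mapsto S_N(u^\circ+y,u_i)$ at $0$, or zero if this
function is not analytic there. Put $\bar P=\sum_ih_ic_i$. By (ii), (A1) and \eqref{eq:ysmall}, we
have $\|\Gb(u)-\bar P(y)\|\le K^{-3\varepsilon}\Delta_K$ w.h.p.\ if $Q$ is large.

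Let $\Pi$ be the orthogonal projection of $\R^\Lambda$ onto the span of the $\Cc h_i$. Flip the sign
of a coordinate $j\in\Lambda_l$ in all the training inputs. This preserves their law. By (i), it
changes the sign of exactly those entries of each $\Cc h_i$ that have $j_l=j$. Hence the matrix
$\E[\Pi\mid u^\circ]$ is diagonal. Its trace is at most $N$, so
\[
 \E\big[\|\Pi\,\Cc P\|^2\mid u^\circ\big]\le N\max_J\|(\Cc P)_J\|^2 .
\]
By Proposition~\ref{prop:tensor}, w.h.p.\ the right side is at most
$K^{-3\varepsilon}\Delta_K^2\le K^{-\varepsilon}\|\Cc P\|^2$. Thus
$\|\Cc P-\Cc\bar P\|\ge\frac12\|\Cc P\|$ w.h.p., and Step~3 of the previous proof applies.
\end{proof}

\section{Test problems}\label{sec:tests}
We now verify Conditions~\ref{cond:up} and~\ref{cond:low}. When the natural domain of holomorphy is
not known to be connected, $\Oc$ in Condition~\ref{cond:low} denotes the component that contains the
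real continuous functions. We write $\mathbf e=(1,0,\dots,0)\in\Z^d$.

For the first three equations we take $\Xi_0=0$ and $\Xi_n=u^{(n)}$ in Condition~\ref{cond:up}, so
that $\Xi(u)=u$. By (A3) and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:blocks}
 \sup_n2^{r'n}\|u^{(n)}\|_\infty<\infty\qquad\text{for all }r'<r .
\end{equation}

The first two equations use the following frequencies. For odd $k\ge3$, put
$\theta_l=l\,\mathbf e$ for $l<k$ and $\theta_k=-\frac12k(k-1)\mathbf e$. These vectors have distinct
lengths and sum to zero, and no nonempty proper subfamily sums to zero. For a small $\delta_1>0$, let
$\Lambda_l$ consist of the frequencies within distance $\delta_1K$ of $2K\theta_l$ or
$-2K\theta_l$. For $q\in\{0,\mathbf e\}$, let
\[
 \J_q=\Big\{(j_1,\dots,j_k):\ |j_l-2K\theta_l|\le\delta_1K\text{ for all }l,\quad
 \sum_lj_l=q\Big\}.
\]
If $\delta_1$ is small, the $\Lambda_l$ are as in Condition~\ref{cond:low}, and
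$|\J_q|\ge cK^{(k-1)d}$. Write $j(I)=\sum_{l\in I}j_l$. For tuples in $\J_q$ and nonempty proper
subsets $I\subset\{1,\dots,k\}$, we have $|j(I)|\ge K$, and the direction of $j(I)$ is within
$C_k\delta_1$ of $\pm\mathbf e$.

\subsection{Darcy flow}
Let $\Omega=(0,2\pi)^d$ and fix a real $f\in L^2(\Omega)$, $f\ne0$. Let $\G(u)=v$, where
\[
 -\dv(e^u\nabla v)=f\quad\text{in }\Omega,\qquad v=0\quad\text{on }\partial\Omega .
\]

\begin{proposition}\label{prop:darcy}
This operator has an expansion of every order $s<r$, and interactions of type $(k,0,(k-1)d)$ for
every odd $k\ge3$.
\end{proposition}

\begin{proof}
Take $\X=C(\T^d;\C)$. By the Lax--Milgram lemma, $\G$ is holomorphic on
$\{\|\operatorname{Im}u\|_\infty<\pi/2\}$. The expansion follows from \eqref{eq:blocks}.

Let $\mathbb Q$ be the orthogonal projection of $L^2(\Omega;\C^d)$ onto $\nabla H^1_0(\Omega)$, and
let $E=\nabla\G(0)\ne0$. The equation reads $\mathbb Qe^u\nabla v=E$. For small $u$ this gives
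$\nabla v=\sum_{n\ge0}(-\mathbb Q(e^u-1))^nE$. Since $\int fv=\int E\cdot\nabla v$,
\begin{equation}\label{eq:born}
 \int f\,D^k\G(0)[e^{\ii j_1\cdot x},\dots,e^{\ii j_k\cdot x}]
 =\sum_{(I_1,\dots,I_n)}(-1)^n\int E\cdot e^{\ii j(I_n)\cdot x}\,\mathbb Q\cdots\mathbb Q\,
 e^{\ii j(I_1)\cdot x}E .
\end{equation}
The sum is over the ordered partitions of $\{1,\dots,k\}$ into nonempty sets.

Let $Q_j=jj^T/|j|^2$. Uniformly for $W$ in compact subsets of $L^2(\Omega;\C^d)$,
\begin{equation}\label{eq:symbol}
 \|\mathbb Q(e^{\ii j\cdot x}W)-e^{\ii j\cdot x}Q_jW\|_{L^2}\to0\qquad\text{as }|j|\to\infty .
\end{equation}
By density it suffices to check this for $W\in C_c^\infty$. Then $e^{\ii j\cdot x}Q_jW$ differs from
$\nabla\big(e^{\ii j\cdot x}j\cdot W/(\ii|j|^2)\big)$ by $O(1/|j|)$. The divergence of
$e^{\ii j\cdot x}(W-Q_jW)$ is $e^{\ii j\cdot x}\dv(W-Q_jW)$, which is $O(1/|j|)$ in $H^{-1}$. These
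two facts give \eqref{eq:symbol}.

For a tuple in $\J_0$, apply \eqref{eq:symbol} to each $\mathbb Q$ in \eqref{eq:born}, from right to
left. Every matrix $Q_j$ that appears is $Q_{\mathbf e}+O(\delta_1)$, and the final phase is $1$.
So the term with $n=1$ equals $-\|E\|^2$, and each term with $n\ge2$ equals
$(-1)^n\|\mathbf e\cdot E\|^2+O(\delta_1)+o(1)$.

The identity $\sum_n(1-e^t)^n=e^{-t}$ shows that the signs $(-1)^n$ of all ordered partitions sum to
$(-1)^k=-1$. Hence those with $n\ge2$ sum to zero, and \eqref{eq:born} equals
$-\|E\|^2+O(\delta_1)+o(1)$. This is bounded away from zero if $\delta_1$ is small.
\end{proof}

\subsection{Burgers' equation}
Fix $\nu,T>0$. Let $\G(u)=w(\cdot,T)$, where $\partial_tw+w\,\partial_xw=\nu\,\partial_x^2w$ on
$\T^1$ and $w(\cdot,0)=u$.

\begin{proposition}\label{prop:burgers}
This operator has an expansion of every order $s<r+1$, and interactions of type $(k,1,k-1)$ for
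every odd $k\ge3$.
\end{proposition}

\begin{proof}
Write $u=\bar u+h'$, with $\bar u$ constant and $h$ continuous of mean zero. Let $\X$ be the space of
such distributions, with norm $|\bar u|+\|h\|_\infty$. The Cole--Hopf transform and Galilean
invariance give
\[
 \G(u)=\bar u-2\nu\frac{\vartheta'}{\vartheta},\qquad
 \vartheta(x)=\sum_{j\in\Z}e^{-\nu Tj^2}\,\widehat{e^{-h/(2\nu)}}(j)\,e^{\ii j(x-\bar uT)} .
\]
The map $u\mapsto\vartheta$ is entire from $\X$ to $C^1(\T^1)$, and $\vartheta>0$ for real $u$. So
$\G$ is holomorphic on the open set where $\vartheta$ has no zero. The field $h$ has the form
\eqref{eq:field} with regularity $r+1$. Applying \eqref{eq:blocks} to $h$ gives the expansion.

At $u=0$ we have $\vartheta=1$. The derivative of $\vartheta$ in the directions
$(e^{\ii j_lx})_{l\in I}$ is
\[
 e^{-\nu Tj(I)^2}e^{\ii j(I)x}\prod_{l\in I}\frac{\ii}{2\nu j_l}.
\]
For a tuple in $\J_{\mathbf e}$, this is $O(e^{-\nu TK^2/2})$ in $C^1$ whenever $I$ is a nonempty
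proper subset. By the chain rule,
\[
 D^k\G(0)[e^{\ii j_1x},\dots,e^{\ii j_kx}]
 =-2\nu\ii\,e^{-\nu T}e^{\ii x}\prod_{l=1}^k\frac{\ii}{2\nu j_l}+O(e^{-\nu TK^2/2}),
\]
which has norm at least $cK^{-k}$.
\end{proof}

\subsection{Navier--Stokes equations}
Fix $\nu,T>0$ and a real initial vorticity $\omega_0\in L^2(\T^2)$. Let $\G(u)=\omega(\cdot,T)$, where
\[
 \partial_t\omega+\dv(c[\omega]\,\omega)=\nu\Delta\omega+u,\qquad\omega(\cdot,0)=\omega_0 ,
\]
and $c[\omega]$ is the Biot--Savart velocity of the mean-free part of $\omega$.

\begin{proposition}\label{prop:ns}
This operator has an expansion of every order $s<r+2$, and interactions of type $(1,2,2)$.
\end{proposition}

\begin{proof}
Take $\X=H^{-2}(\T^2;\C)$ and $\mathcal Y=C([0,T];L^2)$. The mild form of the equation is
$\omega+\mathcal B(\omega,\omega)=e^{\nu t\Delta}\omega_0+\mathcal Au$, where
\[
 \mathcal Au(t)=\int_0^te^{\nu t'\Delta}u\,dt',\qquad
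 \mathcal B(\omega,\tilde\omega)(t)=\int_0^te^{\nu(t-t')\Delta}\dv(c[\omega]\,\tilde\omega)(t')\,dt' .
\]
The map $\mathcal A:\X\to\mathcal Y$ is bounded. The embeddings $H^1\subset L^4$ and
$L^{4/3}\subset H^{-1/2}$ give
$\|\dv(c[\omega]\tilde\omega)\|_{H^{-3/2}}\le C\|\omega\|_{L^2}\|\tilde\omega\|_{L^2}$. By the
smoothing of the heat semigroup,
\begin{equation}\label{eq:volterra}
 \|\mathcal B(\omega,\tilde\omega)(t)\|_{H^{1/4}}
 \le C\int_0^t(t-t')^{-7/8}\|\omega(t')\|_{L^2}\|\tilde\omega(t')\|_{L^2}\,dt' .
\end{equation}
For any $\omega_1,\omega_2\in\mathcal Y$, the operator
$\mathcal B(\omega_1,\cdot)+\mathcal B(\cdot,\omega_2)$ is therefore a contraction for an
exponentially weighted norm on $\mathcal Y$. So solutions in $\mathcal Y$ are unique, and the
linearized equation is always uniquely solvable. By the implicit function theorem, the set of
$u\in\X$ that admit a solution is open, and $\G$ is holomorphic on it. This set contains all real
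continuous $u$, by classical global well-posedness in two dimensions \cite{temam}. Since
$\|u^{(n)}\|_{H^{-2}}\le C4^{-n}\|u^{(n)}\|_\infty$, the expansion follows from \eqref{eq:blocks}.

The derivative of $\omega$ at $u=0$ in the direction $e^{\ii j\cdot x}$ has norm $O(|j|^{-2})$ in
$\mathcal Y$. By \eqref{eq:volterra}, it differs from $\mathcal Ae^{\ii j\cdot x}$ by $O(|j|^{-2})$ in
$H^{1/4}$. Its $j$-th Fourier coefficient at time $T$ is therefore
$\nu^{-1}|j|^{-2}+O(|j|^{-9/4})$. We may take $\J=\Lambda_1=\{K\le|j|\le(1+\delta)K\}$.
\end{proof}

\subsection{Helmholtz equation}
We return to \eqref{eq:helm}. This is the case in which $\Xi$ has to be nonlinear.

\begin{proposition}\label{prop:helm}
The solution operator of \eqref{eq:helm} has an expansion of every order $s<s_0:=r+1+d/4$, and
interactions of type $(2,1,d)$.
\end{proposition}

\begin{proof}
\emph{Interactions.} Let $\X$ be the closure of $C(\T^d;\C)$, acting by multiplication, in the space
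of bounded operators from $H^1$ to $H^{-1}$. Then $\|e^{\ii j\cdot x}\|_\X\le C\jb j^{-1}$. The
operator $\G$ is holomorphic where $-\Delta+z+u$ is invertible. This includes all real continuous
$u$, because $z\notin\R$. With $R_0=(-\Delta+z)^{-1}$ and $v_0=R_0f$,
\[
 D^2\G(0)[h_1,h_2]=R_0h_1R_0h_2v_0+R_0h_2R_0h_1v_0 .
\]
Choose $q$ with $\hat v_0(q)\ne0$. If $h_l=e^{\ii j_l\cdot x}$ and $j_1+j_2=\mathbf e$, the Fourier
coefficient of this function at $q+\mathbf e$ is
\[
 \frac{\hat v_0(q)}{|q+\mathbf e|^2+z}\Big(\frac1{|q+j_1|^2+z}+\frac1{|q+j_2|^2+z}\Big).
\]
Its modulus is at least $cK^{-2}$ when $|j_l|\asymp K$. Let $\Lambda_1$ and $\Lambda_2$ be the
frequencies in $\{K\le|j|\le(1+\delta)K\}$ whose first component is even and odd, respectively. At
least $cK^d$ pairs in $\Lambda_1\times\Lambda_2$ sum to $\mathbf e$.

\emph{The map $F$.} Define
\[
 X=-(1-\Delta)^{-1}u,\qquad Y=(1-\Delta)^{-1}(\nabla X\cdot\nabla X),\qquad W=\nabla X\cdot\nabla Y,
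\]
and put $Z=X+Y$. Then $\Delta Z+\nabla Z\cdot\nabla Z=u+Z+2W+\nabla Y\cdot\nabla Y$. The substitution
$v=e^Zw$ turns \eqref{eq:helm} into
\[
 \mathcal Lw:=-\Delta w-2\nabla Z\cdot\nabla w+(z-Z-2W-\nabla Y\cdot\nabla Y)w=e^{-Z}f .
\]
Fix a small $\varepsilon>0$. We now treat $\Xi=(X,Y,W)$ as a free variable in the product of
H\"older--Zygmund spaces
\[
 \X'=C^{1/2+\varepsilon}\times C^{1+\varepsilon}\times C^{-1/2+\varepsilon}.
\]
By (A5), $\mathcal L-(1-\Delta)$ maps $C^{3/2}$ boundedly into $C^{-1/2+\varepsilon}$ and depends
polynomially on $\Xi$. So $\mathcal L:C^{3/2}\to C^{-1/2}$ is a compact perturbation of an
isomorphism. The map $F(\Xi)=e^Z\mathcal L^{-1}(e^{-Z}f)$ is holomorphic on the open set where
$\mathcal L$ is injective.

Suppose that $\Xi$ comes from a real continuous $u$. Then $Z\in C^1\cap H^2$ and the coefficients of
$\mathcal L$ are continuous. Any $w\in C^{3/2}$ with $\mathcal Lw$ continuous lies in $H^2$, and the
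substitution can be reversed. Since $-\Delta+z+u$ is injective, so is $\mathcal L$, and
$F(\Xi)=\G(u)$.

\emph{The expansion of $\Xi$.} The components of $\Xi$ are polynomials of degree at most three in the
$\xi_j$. Expand them in products of Hermite polynomials, and let $\Xi_n=(X_n,Y_n,W_n)$ collect the
terms whose leading monomial has level $n$. Each $\Xi_n$ is a trigonometric polynomial in $x$ of
degree at most $C2^n$, and Condition~\ref{cond:up}(i) holds. Let $\Delta_M$ be the Littlewood--Paley
block at dyadic frequency $M\ge1$. We claim that, for $n\ge1$ and all $x$,
\begin{equation}\label{eq:trees}
 M\,\E|\Delta_MX_n(x)|^2+M^2\,\E|\Delta_MY_n(x)|^2+M^{-1}\E|\Delta_MW_n(x)|^2\le Cn^34^{-s_0n}.
\end{equation}

Put $\beta_j=\jb j^{-2s_0-d/2}$, so that $\jb j^2\E|\hat X(j)|^2\le C\beta_j$. The field $X_n$ has
only blocks with $M\asymp2^n$, and its variance is at most $C4^{-s_0n}M^{d/2-2}$. This proves the
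bound for $X_n$, since $d\le2$.

For the other terms we use the Wick estimate in (A3) and two counting bounds. If $j_1,j_2,j_3$ range
over frequencies of levels $l_1,l_2,l_3$, then for every $q\in\Z^d$
\begin{equation}\label{eq:count}
 \sum_{j_1+j_2=q}\beta_{j_1}\beta_{j_2}\le C4^{-s_0(l_1+l_2)},\qquad
 \sum_{|q+j_3|\le CM}\beta_{j_3}\le C4^{-s_0l_3}M^{d/2}.
\end{equation}
Indeed, the first sum has at most $C2^{d\min(l_1,l_2)}\le C2^{d(l_1+l_2)/2}$ terms. The second has at
most $C\min(M,2^{l_3})^d\le C(M2^{l_3})^{d/2}$ terms.

The field $Y$ is a constant plus a term in the second Wiener chaos. We multiply the first bound in
\eqref{eq:count} by $\jb q^{-4}$ and sum over $\jb q\asymp M$ and $l_1+l_2=n$. This gives
$\E|\Delta_MY_n(x)|^2\le Cn4^{-s_0n}M^{d-4}$, which is enough.

The field $W$ has components in the third and first chaoses. Let $j_3$ be the frequency of $\nabla X$,
and $q=j_1+j_2$ that of $\nabla Y$. By \eqref{eq:count}, the third chaos contributes at most
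\[
 C\sum_{l_1+l_2+l_3=n}\ \sum_{|q|\le C2^n}\jb q^{-2}\,4^{-s_0n}M^{d/2}\le Cn^34^{-s_0n}M
\]
to $\E|\Delta_MW_n(x)|^2$. The first chaos comes from pairing $j_3$ with $j_1$ or $j_2$. Its $j$-th
Fourier coefficient is $\hat X(j)$ times a deterministic factor of modulus at most
$C|j|\sum_{j'}\beta_{j'}\jb{j+j'}^{-1}\le C|j|$. It has only blocks with $M\asymp2^n$, and
contributes at most $C4^{-s_0n}M^{d/2}$. This proves \eqref{eq:trees}.

Only blocks with $M\le C2^n$ occur, so \eqref{eq:trees} and (A3) give
$\E\|\Xi_n\|_{\X'}\le C2^{-(s_0-2\varepsilon)n}$. By the Borel--Cantelli lemma,
$\sup_n2^{(s_0-3\varepsilon)n}\|\Xi_n\|_{\X'}<\infty$ almost surely. The series $\sum_n\Xi_n$ is the
Hermite expansion of $\Xi$, so its sum is $\Xi$ almost surely. Thus Condition~\ref{cond:up} holds in
$\X'$ with $s=s_0-3\varepsilon$.
\end{proof}

\subsection{Results and discussion}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
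Propositions~\ref{prop:darcy}--\ref{prop:helm} give expansions of every order $s<r-r_*$. Part (a)
follows from Theorem~\ref{thm:upper}, applied to a regular set of measure at least $1-\varepsilon$.

The thresholds in Theorem~\ref{thm:lower} are, in the order of Table~\ref{tab},
\[
 \frac rd+\frac1{2k},\qquad r+1+\frac1{2k},\qquad\frac{r+2}2,\qquad\frac{r+1}d+\frac14 .
\]
Taking $k$ large in the first two proves (b). The thresholds in Theorem~\ref{thm:sym} for the first
three equations are
\[
 \frac k{k-1}\Big(\frac rd+\frac12\Big)-\frac12,\qquad
 \frac k{k-1}\Big(r+\frac32\Big)-\frac12,\qquad\frac{r+2}2 .
\]
Taking $k$ large proves (c).
\end{proof}

\begin{remark}
The proofs identify three different obstructions. For Navier--Stokes, the linear response already
determines the exponent. For Helmholtz, it is determined by pairs of high frequencies that produce a
low one. For Darcy and Burgers, we reach the exponent only in the limit of interactions of high
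order, and $r_*$ is the regularity left invariant by the scaling of the equation.
\end{remark}

\section{Conclusions}\label{sec:concl}
We have computed the optimal data scaling exponent of radial kernel methods for four nonlinear
solution operators. In each case it is the distance from the regularity of the input to an index of
the equation, divided by the spatial dimension. To treat another equation, one verifies
Conditions~\ref{cond:up} and~\ref{cond:low}, neither of which involves the learning method.

The results have limits. They are asymptotic, and we have not estimated the sample sizes at which the
exponents become visible. The upper bound concerns quantiles of the error and not its mean. It uses a
tuned preconditioner and discards the training inputs outside a regular set, which depends on the
equation. The lower bounds assume polynomially bounded coefficients. They do not apply to networks
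that learn their features, or to architectures such as the Fourier neural operator that are built
from pointwise products of functions.

It would be interesting to know when the discarding of inputs can be avoided. For the Helmholtz
equation in dimension $d\ge3$, the interactions found above persist, but a matching upper bound
would require further polynomials in $\Xi$. More generally, one may ask whether the methods of
\cite{hairer,gip} yield the exact exponent for all semilinear equations to which they apply.

\appendix
\section{Review of standard results}

\paragraph{(A1) Holomorphic maps \cite{mujica}.}
Let $F$ be holomorphic and bounded by $R$ on the ball of radius $a$ about $w$ in a complex Banach
space. Then the multilinear norm of $D^kF(w)/k!$ is at most $R(e/a)^k$. If $\|h\|\le a/2$, the
Taylor polynomial of degree $Q$ at $w$ approximates $F(w+h)$ to within $2R(\|h\|/a)^{Q+1}$. A
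pointwise limit of locally uniformly bounded holomorphic functions is holomorphic.

\paragraph{(A2) The Gaussian kernel.}
Let $S(U,U')=e^{-t|U-U'|^2}$. Then \cite[\S4.4]{sc}
\[
 \Big\|e^{-t|U|^2}\sum_\beta c_\beta U^\beta\Big\|_S^2=\sum_\beta\|c_\beta\|^2\,\beta!\,(2t)^{-|\beta|}.
\]
In one dimension, the integral operator of $S$ with respect to $\mathcal N(0,\sigma^2)$ has
eigenvalues $(1-q)q^n$, $n\ge0$, where $q\in(0,1)$ solves $q/(1-q)^2=2t\sigma^2$
\cite[\S4.3.1]{rw}. For a product measure the eigenvalues multiply.

\paragraph{(A3) Gaussian polynomials \cite{janson,cw}.}
Let $P$ be a polynomial of degree at most $Q$ in Gaussian variables. Hypercontractivity gives
$(\E|P|^q)^{1/q}\le C_{q,Q}(\E|P|^2)^{1/2}$. If $P$ is real and nonzero, the Carbery--Wright
inequality gives $\Pp(|P|\le\eta\,\E|P|)\le CQ\eta^{1/Q}$ for $\eta>0$. Neither constant depends on
the number of variables.

Let $g$ be a trigonometric polynomial of degree at most $M$ whose coefficients are such polynomials.
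Hypercontractivity and Nikolskii's inequality $\|g\|_\infty\le CM^{d/q}\|g\|_{L^q}$ imply
\[
 (\E\|g\|_\infty^q)^{1/q}\le C_{q,Q,\varepsilon}M^\varepsilon\sup_x(\E|g(x)|^2)^{1/2}
 \qquad(\varepsilon>0).
\]
Wick products of the Fourier coefficients of a real, centred, stationary Gaussian field $X$ satisfy
\[
 \E\Big|\sum_Ja_J:\!\hat X(j_1)\cdots\hat X(j_k)\!:\Big|^2
 \le k!\sum_J|a_J|^2\prod_l\E|\hat X(j_l)|^2 .
\]

\paragraph{(A4) Matrices with independent columns \cite[Thm.~5.62]{versh}.}
Let the columns $v_1,\dots,v_N$ of $V$ be independent random unit vectors in $\R^n$, where $n\ge N$
and $\E v_iv_i^T=I/n$. Then
\[
 \E\|V^TV-I\|\le C\Big(\log N\cdot\E\max_i\sum_{i'\ne i}\jb{v_i,v_{i'}}^2\Big)^{1/2}.
\]

\paragraph{(A5) H\"older--Zygmund spaces \cite[Ch.~2]{bcd}.}
On $\T^d$, let $\|g\|_{C^a}=\sup_MM^a\|\Delta_Mg\|_\infty$. The operator $1-\Delta$ is an isomorphism
from $C^{a+2}$ onto $C^a$, and $C^{a'}$ embeds compactly into $C^a$ for $a'>a$. Multiplication is
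bounded from $C^a\times C^{a'}$ to $C^{\min(a,a')}$ if $a+a'>0$ and $a,a'\ne0$.

\end{document}
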